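# Exact Control of the Voltage Density in Excitation Driven Integrate-and-Fire Populations Through the Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a constant suprathreshold current, a population of identical, noiseless, uncoupled integrate-and-fire neurons repeats the firing rate waveform encoded in its initial voltage density. We ask which densities can be prepared by a transient input common to all neurons, and how quickly. We work in the excitation driven regime. Suppose that the subthreshold nonlinearity is smooth, and that its $k$th derivative is the first to differ between reset and threshold. We prove that inputs with $m$ bounded derivatives, however small the bounds, turn the asynchronous state into precisely those waveforms whose logarithm has $k+m$ bounded derivatives. The target is attained exactly and in finite time. For leaky neurons we find the reachable set at every time, an explicit input, and a formula for the minimal time. The same densities are reachable in coupled networks if the input is allowed to cancel the synaptic current.

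## **Introduction**

A population of noiseless neurons remembers its initial voltages, and this memory appears as fluctuations of the population rate [1, 2]. Nicola and Campbell [3] recently built a mean field theory on this effect. They also observed that, at constant current, the operator taking initial densities to rates is invertible. They used its inverse to design densities that fire in square waves, ramps and other shapes.

An experimenter, or an upstream brain area, cannot assign a voltage to each neuron. It is therefore natural to ask whether one common current can prepare these densities. The transport approximation does not provide a mechanism, since in its phase equation an input only rotates the density.

Common inputs have been studied for finite ensembles of phase oscillators [4]. For phase densities, there are feedback laws that approach a target asymptotically under conditions on the Fourier coefficients of the phase response curve [5, 6]. Geometric control theory gives approximate controllability of continuous ensembles [7], and realizes diffeomorphisms exactly when the controls may depend on the state [8]. Exact control by one scalar function of time is usually prevented by compactness [9]. The closest precedent that we know is the bilinear Schrödinger equation, where a control term that violates the boundary conditions gives local exact controllability [10].

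Here we show that the reset gives *global* exact controllability, and we identify the reachable set. The only hypothesis on the smooth nonlinearity is that it, or one of its derivatives, differs between reset and threshold. No condition on Fourier coefficients is needed. The main step is to prescribe the input as a function of which neuron is currently firing. For leaky neurons, this change of variable solves the problem in closed form. To our knowledge, neither exact controllability nor a minimal time was previously known for these densities.

## **Results**

### **Background**

We use the network of [3], with voltage scaled so that $v_{reset}=0$ and $v_{thr}=1$:

$$
\dot v=F(v)+\bar I(t),\qquad \bar I(t)=I+ws(t)+c(t),\qquad \tau_s\dot s=-s+\nu(t). \tag{1}
$$

Here $F\in C^\infty[0,1]$, $c$ is the external input, and $\nu$ is the flux through threshold. Until the section on coupled populations, we treat the total current $\bar I$ as the control. We call it *admissible* if it is measurable and bounded, with $\operatorname{ess\,inf}\bar I>-\min F$. This is the excitation driven regime.

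Adding a neuron's spike count to its voltage makes its trajectory continuous. A current on $[0,T]$ then defines an increasing *flow map* $\Phi$ from initial to final voltages, with $\Phi(v+1)=\Phi(v)+1$. The final density is the image of the initial density under $\Phi$ modulo 1. A density is *regular* if its logarithm is bounded.

For a baseline current $I_0>-\min F$, define the firing rate, phase and phase response by

$$
\Omega(I_0)=\left(\int_0^1\frac{dv}{F(v)+I_0}\right)^{-1},\qquad
u=g(v)=\int_0^v\frac{\Omega(I_0)\,dv'}{F(v')+I_0},\qquad
Z(g(v))=\frac1{F(v)+I_0}.
$$

We abbreviate $\Omega=\Omega(I_0)$. At baseline, a phase density $\rho^u$ produces the rate

$$
\nu(t)=\Omega\,\rho^u(-\Omega t \bmod 1). \tag{2}
$$

This is the flux operator of [3]. The asynchronous state is $\rho^u=1$. A *waveform* is a nonnegative function of period $1/\Omega$ with integral 1 over a period.

An *$(m,\epsilon)$-input* of duration $T$ is a current $\bar I=I_0+a$, where $a\in W^{m,\infty}(\mathbb R)$ vanishes outside $[0,T]$ and $\max_{j\le m}\|a^{(j)}\|_\infty\le\epsilon$. Its *phase map* is the circle map $\phi=g\circ\Phi\circ g^{-1}$.

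Write $\mathcal B^j=W^{j,\infty}(\mathbb R/\mathbb Z)$. Let $\mathcal G^j$ be the group of orientation preserving bi-Lipschitz circle homeomorphisms with $\log\phi'\in\mathcal B^j$. Finally, the *order of the reset* is

$$
k=\inf\{j\ge0:\ F^{(j)}(0)\ne F^{(j)}(1)\}.
$$

The leaky neuron has $k=0$. The quadratic neuron has $k=1$ if its reset and threshold are symmetric about the minimum of $F$, and $k=0$ otherwise. Every nonconstant convex $F$ has $k\le1$.

**Theorem 1.** *Let $k<\infty$, let $m\ge0$ be an integer, and let $0<\epsilon<I_0+\min F$.*

*(a) The phase maps of the $(m,\epsilon)$-inputs, of all durations, form exactly the group $\mathcal G^{k+m}$.*

*(b) Suppose also that the Fourier coefficients $\hat Z_n$ are all nonzero, as they are for leaky and quadratic neurons. Fix $\phi\in\mathcal G^{k+m}$ that is not a rotation. As $\epsilon\to0$, the infimum of the durations that produce $\phi$ lies between two positive multiples of $1/\epsilon$.*

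**Corollary 1.** *Under the hypotheses of part (a), a phase density with logarithm in $\mathcal B^{k+m}$ can be steered by $(m,\epsilon)$-inputs to every other such density, and to no others. The waveforms $z$ that can be produced from the asynchronous state are exactly those with $\log z\in W^{k+m,\infty}$.*

Indeed, the map that matches the quantiles of two such densities belongs to $\mathcal G^{k+m}$, and this group preserves the class. The statement about waveforms follows from (2).

Thus a square wave with two distinct positive levels can be produced from asynchrony if and only if $F(0)\ne F(1)$. The hypothesis $k<\infty$ cannot be dropped. If $k=\infty$, then $F$ is smooth on the circle, and so is every phase map. If $F$ is also analytic, only analytic waveforms can be produced from asynchrony.

For leaky neurons we can describe what is reachable at each time. Given regular voltage densities $\rho_0,\rho_1$, extended periodically, let $Q_i$ be the inverse of $v\mapsto\int_0^v\rho_i$.

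**Theorem 2.** *Let $F(v)=-v$.*

*(a) Let $1<I_-<I_+<\infty$. Let $\Phi$ be increasing and bi-Lipschitz, with $\Phi(v+1)=\Phi(v)+1$ and $\Phi(0)>0$, and put $n(v)=\lfloor\Phi(v)\rfloor$. Then $\Phi$ is the flow map on $[0,T]$ of a current with values in $[I_-,I_+]$ if and only if*

$$
\frac{n(v)}{\Omega(I_+)}\le T+\log\Phi'(v)\le\frac{n(v)}{\Omega(I_-)}\qquad\text{for a.e. }v\in[0,1). \tag{3}
$$

*(b) The infimum of the times in which an admissible current steers a regular density $\rho_0$ to a regular density $\rho_1$ is*

$$
T_*=\inf_{\theta}\ \operatorname*{ess\,sup}_{x}\ \log\frac{\rho_1(Q_1(x+\theta))}{\rho_0(Q_0(x))}. \tag{4}
$$

*Every $T>T_*$ is attained with at most two spikes per neuron.*

### **Derivatives of the Flow Map**

We need two calculus lemmas, which are proved in Materials and Methods. The first is the familiar linearization across a reset (see [11]), stated for measurable currents.

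**Lemma 1.** *For an admissible current, $\Phi$ and the spike times $t_i$ are bi-Lipschitz functions of the initial voltage. Almost everywhere,*

$$
\log\Phi'=\int_0^TF'(v(t))\,dt+\sum_{0<t_i\le T}\log\frac{F(0)+\bar I(t_i)}{F(1)+\bar I(t_i)}. \tag{5}
$$

In this section and the next, we assume $k<\infty$ and measure time in baseline periods. This changes the norm of an input by at most a fixed factor. The phase obeys

$$
\dot u=1+Z(u)a(t), \tag{6}
$$

with $Z$ repeated periodically. Since $dv/du=(F+I_0)/\Omega$, the chain rule shows that $Z$ has the same order of reset as $F$. Put

$$
\kappa=Z^{(k)}(0)-Z^{(k)}(1)\ne0 .
$$

Let $u(t,x)$ be the solution that equals $t+x$ for $t\le0$. Let $q=(q_1,\dots,q_{k+1})$, where $q_j=\partial_x^ju$. Before the input, $q$ is the first basis vector $e_1$. Afterwards, $q=(\phi',\dots,\phi^{(k+1)})$. Write $B_j(u,q)$ for the chain rule expression of $\partial_x^j[Z(u)]$, so that $B_1=Z'(u)q_1$, and let $B=(B_1,\dots,B_{k+1})$.

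**Lemma 2.** *For an $(m,\epsilon)$-input with $\epsilon<I_0+\min F$, the functions $u,q_1,\dots,q_k$ are Lipschitz. For a.e. $x$,*

$$
\dot q=aB(u,q)\ \text{ between spikes},\qquad
q^+=q^-+\frac{\kappa\,a\,(q_1^-)^{k+1}}{1+Z(1)a}\,e_{k+1}\ \text{ at spikes}. \tag{7}
$$

*Moreover, $\phi\in\mathcal G^{k+m}$.*

This gives one inclusion in Theorem 1(a). It also shows the mechanism: the value of the input at each instant is recorded in the $(k+1)$st derivative of the flow, at the neuron that is firing.

### **Derivation of the Reachable Set**

Let $\mathcal S$ be the set of phase maps of $(m,\epsilon)$-inputs. It is closed under composition, because inputs can be concatenated. It contains all rotations, because we can wait at baseline. We prove in four steps that it contains $\mathcal G^{k+m}$.

**Step 1: pulses indexed by the firing neuron.** The jump in (7) evaluates $a$ at times that depend on $a$. Differentiating it with respect to $a$ would lose a derivative, so we change the clock.

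Let $t(y)$ be the time at which the neuron $x=-y$ has $u=0$. Its spike times are then $t(y+i)$, $i\in\mathbb Z$. Fix a smooth function $\lambda$ supported in $(0,2)$ with $\sum_i\lambda(y+i)=1$. Given a small $\beta\in\mathcal B^m$, we seek an input with

$$
a(t(y))=b(y):=\lambda(y)\beta(-y).
$$

We call this input a *pulse*.

Consider the neuron that fires at time $t(y)$. Denote its phase since that spike, and its vector of derivatives, at time $t(y+\sigma)$ by $U(y,\sigma)$ and $q(y,\sigma)$, for $0<\sigma<1$. Let $r(y)$ be the latter vector just before the next spike, and let $\gamma=dt/dy$. Equations (6) and (7) lead to the system

$$
\begin{aligned}
\gamma(y)&=\frac{r_1(y-1)}{1+Z(1)b(y)},\\
U(y,\sigma)&=\int_0^\sigma\gamma(y+\xi)\,\big[1+Z(U(y,\xi))\,b(y+\xi)\big]\,d\xi,\\
q(y,\sigma)&=r(y-1)+\kappa\,(b\gamma)(y)\,r_1(y-1)^k e_{k+1}
+\int_0^\sigma(b\gamma)(y+\xi)\,B(U,q)(y,\xi)\,d\xi,
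\end{aligned}\tag{8}
$$

with $r(y)$ equal to the last right side at $\sigma=1$. In (8) we extend $Z$ smoothly, rather than periodically, beyond $[0,1]$. We first solve (8), and then check that it describes the population.

Regard the first line as the definition of $\gamma$. The unknowns are $U-\sigma$, $q-e_1$ and $r-e_1$. We take them to be defined for $y\le4$, to vanish for $y\le-1$, and to have essentially bounded $y$-derivatives of orders $0,\dots,m$. In these norms, products and compositions with smooth functions are smooth operations. The shifts and integrals in (8) are bounded linear operators.

At $b=0$, the system is affine and has the solution $U=\sigma$, $q=r=e_1$. Its linear part is invertible. The operator $r\mapsto r-r(\cdot-1)$ is inverted by a finite sum of shifts, and then $q$ and $U$ are explicit. The implicit function theorem gives a solution that depends smoothly on small $\beta$.

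Now define $t(y)=\int_0^y\gamma$ and $a=b\circ t^{-1}$. By (8), $E(y)=U(y,1)$ is the value at time $t(y+1)$ of the reset-free solution of (6) that starts from 0 at time $t(y)$. Hence $E$ is Lipschitz, and

$$
E'(y)=\gamma(y+1)[1+Z(E)b(y+1)]-\gamma(y)[1+Z(0)b(y)]\exp\int_0^1Z'(U(y,\xi))\,(b\gamma)(y+\xi)\,d\xi .
$$

Whether $k=0$ or $k\ge1$, system (8) gives $q_1(y,0)=\gamma(y)[1+Z(0)b(y)]$. The subtracted term is therefore $r_1(y)=\gamma(y+1)[1+Z(1)b(y+1)]$. Thus

$$
E'(y)=(b\gamma)(y+1)\,[Z(E)-Z(1)],\qquad E(-1)=1,
$$

and so $E\equiv1$.

It follows that $t(y)$ and $t(y+1)$ are consecutive spike times under the input $a$, and that (8) is (6)–(7) in the new clock. In particular,

$$
r(y)=(\phi',\dots,\phi^{(k+1)})(-y)\qquad\text{for }2\le y\le4 .
$$

All $k+1$ of these derivatives depend smoothly on $\beta$ in $\mathcal B^m$. Therefore

$$
P:\mathcal B^m\to\mathcal B^{k+m},\qquad P(\beta)=\log\phi',
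$$

is smooth near 0, with $P(0)=0$. Since $\gamma$ is close to 1 in $W^{m,\infty}$, the pulse lasts at most three periods and satisfies $\|a\|_{W^{m,\infty}}\le C\|\beta\|_{\mathcal B^m}$. Sufficiently small pulses are thus $(m,\epsilon)$-inputs.

**Step 2: all but finitely many directions.** Linearize the equation for $r_1$ at $b=0$ and sum over successive spikes. Since the translates of $\lambda$ sum to 1, we obtain

$$
DP(0)\beta\,(x)=[Z(0)-Z(1)]\beta(x)+\int_0^1Z'(\xi)\beta(x-\xi)\,d\xi=(Z*\beta)'(x).
$$

Differentiating $k$ more times gives

$$
\partial_x^kDP(0)\beta=\kappa\beta+Z^{(k+1)}*\beta, \tag{9}
$$

where $Z^{(k+1)}$ is the classical derivative on $(0,1)$. Convolution with this function is compact on $\mathcal B^m$, because the function is an $L^1$ limit of trigonometric polynomials.

The Fourier multiplier of (9) is $(2\pi in)^{k+1}\hat Z_n$, and it tends to $\kappa\ne0$. Hence the set

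$$
M=\{n\ne0:\hat Z_n=0\}
$$

is finite. Split $\mathcal B^j=V^j\oplus\mathcal M\oplus\mathbb R$. Here $\mathcal M$ consists of the real trigonometric polynomials with frequencies in $M$, and $V^j$ of the functions with no frequencies in $M\cup\{0\}$. Let $\Pi_V$ and $\Pi_M$ be the corresponding projections.

By the Fredholm alternative, $DP(0):V^m\to V^{k+m}$ is an isomorphism. Apply the inverse function theorem to $\Pi_VP$ on $V^m$. Every small $f\in V^{k+m}$ is obtained from a pulse with $\|\beta\|\le C\|f\|$, and the logarithmic derivative of its phase map has the form

$$
\ell_f=f+h(f)+\text{constant}.
$$

The function $h$ is smooth with values in $\mathcal M$. Both $h(f)$ and the constant are $O(\|f\|^2)$. The constant is determined by $\int_0^1e^{\ell_f}=1$, and a circle map is determined by its derivative up to a rotation. We conclude that

$$
\ell=\log\phi'\text{ small in }\mathcal B^{k+m}\quad\text{and}\quad H(\ell):=\Pi_M\ell-h(\Pi_V\ell)=0
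\quad\Longrightarrow\quad\phi\in\mathcal S. \tag{10}
$$

**Step 3: the missing directions.** We show that every $\psi$ with $\log\psi'$ sufficiently small in $\mathcal B^{k+m}$ belongs to $\mathcal S$. After a rotation, we may assume $\psi(0)=0$. If $M$ is empty, the claim is (10). Otherwise we use Lie brackets and a fixed point theorem, a standard way to recover finitely many lost directions [12].

Let $X$ be a real trigonometric polynomial with no frequencies in $M$, and write $e^{\eta X}$ for the flow of $X\partial_x$. For small $\eta$, let $\phi_\eta\in\mathcal S$ satisfy $\log\phi_\eta'=\ell_{\eta X'}$ and $\phi_\eta(0)=\eta X(0)$. The functions $\ell_{\eta X'}$ lie in a fixed finite dimensional space of trigonometric polynomials. Hence

$$
\phi_\eta=\mathrm{id}+\eta X+O(\eta^2)\qquad\text{in every }C^l .
$$

Apply the convergence theorem for Euler's method to the flow and its variational equations. It shows that the $N$-fold iterate of $\phi_{\eta/N}$ tends to $e^{\eta X}$ in every $C^l$, uniformly for bounded $\eta$ of either sign. These iterates belong to $\mathcal S$ and depend continuously on $\eta$.

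Fix an integer $j>\max M$ and put $Y=\cos2\pi jx$. For each positive $n\in M$, take the two fields $X=\cos2\pi(j+n)x$ and $X=\sin2\pi(j+n)x$. For these, $\Pi_M(XY'-X'Y)$ equals

$$
\pi(2j+n)\sin2\pi nx\qquad\text{and}\qquad-\pi(2j+n)\cos2\pi nx,
$$

respectively. List all these fields as $X_1,\dots,X_d$, where $d=\dim\mathcal M$.

The image of $Y$ under $e^{\delta X_i}$ is $W_i=Y-\delta(X_iY'-X_i'Y)+O(\delta^2)$. Fix $\delta>0$ so small that the $\Pi_MW_i$ form a basis of $\mathcal M$. The $\Pi_MW_i'$ then form a basis too. For $\alpha\in\mathbb R^d$, set

$$
\chi_\alpha=e^{\alpha_1W_1}\circ\cdots\circ e^{\alpha_dW_d},\qquad\text{where}\quad
e^{\alpha_iW_i}=e^{\delta X_i}\circ e^{\alpha_iY}\circ e^{-\delta X_i}.
$$

Then $H(\log(\chi_\alpha^{-1})')=A\alpha+O(|\alpha|^2)$, where $A\alpha=-\sum_i\alpha_i\Pi_MW_i'$ is invertible. Choose $\eta_0>0$ so small that, for $|\alpha|\le\eta_0$, the function $\log(\chi_\alpha^{-1})'$ lies in the open ball where (10) applies, and

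$$
\big|\alpha-A^{-1}H(\log(\chi_\alpha^{-1})')\big|\le\eta_0/2 .
$$

Replace each flow of $X_i$ or $Y$ in $\chi_\alpha$ by its Euler approximation. This gives a continuous family $\tilde\chi_\alpha\in\mathcal S$ that is uniformly as close as we wish to $\chi_\alpha$ in $C^{k+m+2}$. The expression

$$
\log(\chi^{-1}\circ\psi)'=\big(\log(\chi^{-1})'\big)\circ\psi+\log\psi'
$$

is continuous, with values in $\mathcal B^{k+m}$, as a function of $\chi\in C^{k+m+2}$ and $\log\psi'\in\mathcal B^{k+m}$. Therefore, for a sufficiently good approximation and all sufficiently small $\log\psi'$, the continuous map

$$
\alpha\mapsto\alpha-A^{-1}H\big(\log(\tilde\chi_\alpha^{-1}\circ\psi)'\big)
$$

sends the ball $|\alpha|\le\eta_0$ into itself. Brouwer's theorem gives a fixed point. At that point, (10) shows that $\tilde\chi_\alpha^{-1}\circ\psi\in\mathcal S$. Composing with $\tilde\chi_\alpha$ gives $\psi\in\mathcal S$.

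**Step 4: from small maps to all maps.** Let $\phi\in\mathcal G^{k+m}$ and $\ell=\log\phi'$. For $0\le\eta\le1$, define $\psi_\eta$ by $\psi_\eta(0)=0$ and $\psi_\eta'=e^{\eta\ell}/\int_0^1e^{\eta\ell}$. Up to a rotation, $\phi$ is the composition of the $N$ maps $\psi_{(i+1)/N}\circ\psi_{i/N}^{-1}$, $0\le i<N$.

The logarithmic derivative of such a factor is $N^{-1}\ell\circ\psi_{i/N}^{-1}$ plus a constant of size at most $\|\ell\|_\infty/N$. It is thus $O(1/N)$ in $\mathcal B^{k+m}$, uniformly in $i$. For large $N$, Step 3 applies to every factor. This proves Theorem 1(a).

**The time required.** If $M$ is empty, Step 2 realizes each factor by one pulse and one rotation once $N\ge C/\epsilon$. This takes at most $4N$ periods.

Conversely, by (7), $\log q_1$ changes at rate $O(\epsilon)$ and jumps by $O(\epsilon)$ at each of $O(T+1)$ spikes. Hence $\|\log\phi'\|_\infty\le C\epsilon(T+1)$, which gives the lower bound.

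It remains to check the two examples. Direct differentiation gives $\Omega^2Z''=Z$ for $F=-v$, and $\Omega^2Z''=2-4I_0Z$ for $F=v^2$ in its original voltage units. If $\hat Z_n=0$ with $n\ne0$, then $\int_0^1Z''e^{-2\pi inu}du=0$ in either case. Two integrations by parts give

$$
[Z'(1)-Z'(0)]+2\pi in\,[Z(1)-Z(0)]=0,
$$

which contradicts $k\le1$. This proves Theorem 1(b). ∎

### **Single, Uncoupled Population of Leaky Neurons**

We return to the time units of (1) and prove Theorem 2. For $F=-v$ we have $1/\Omega(I)=\log\frac I{I-1}$, so (5) becomes

$$
T+\log\Phi'(v)=\sum_{i=1}^{n(v)}\frac1{\Omega(\bar I(t_i))}. \tag{11}
$$

This proves that (3) is necessary.

For sufficiency, put $L=-\Phi^{-1}(0)>0$. Give the $i$th spike of the neuron starting at $v\in(0,1)$ the label $y=i-v$. Then $y\le L$ exactly when $i\le n(v)$. For these labels set

$$
p(y)=\frac{T+\log\Phi'(v)}{n(v)} .
$$

Define $G=1$ on $[-1,0]$ and $G(y)=e^{p(y)}G(y-1)$ on $(0,L]$. The input is given parametrically by

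$$
t(y)=\log\int_{y-1}^yG,\qquad \bar I(t(y))=\frac1{1-e^{-p(y)}}. \tag{12}
$$

By (3), this current takes values in $[I_-,I_+]$. We have $t(0)=0$ and $(e^t)'=(1-e^{-p})G$. Hence $t$ is increasing and bi-Lipschitz, and $\bar I\,d(e^t)=G\,dy$.

For $y-1\le x\le y$, consider

$$
v(x,y)=e^{-t(y)}\int_x^yG .
$$

For fixed $x$ it satisfies $d(e^tv)=\bar I\,d(e^t)$, which is the leaky equation $\dot v=-v+\bar I$. It equals $0$ at $y=x$, equals $1$ at $y=x+1$, and equals $-x$ at $y=0$. It therefore describes all trajectories, including their resets.

By construction, $G(y)=e^T\Phi'(-y)$ on $[L-1,L]$. For neurons that do not fire, this is (3) with $n=0$. Consequently $t(L)=T$, and

$$
v(x,L)=\int_x^L\Phi'(-y)\,dy=\Phi(-x).
$$

The flow map is thus $\Phi$, which proves part (a).

For part (b), the increasing maps that carry $\rho_0$ to $\rho_1$ on the circle are given by $\Phi(Q_0(x))=Q_1(x+\theta)$, $\theta\in\mathbb R$. For such a map, $-\log\Phi'(Q_0(x))$ is the logarithm in (4). Equation (11) gives $\Phi'\ge e^{-T}$, and hence $T\ge T_*$.

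If $T>T_*$, choose $\theta$ so that $T+\log\Phi'$ has a positive lower bound. Shift $\theta$ by an integer so that $1\le\Phi(0)<2$. Then $n(v)\in\{1,2\}$, and (3) holds for $I_+$ large and $I_-$ close to 1. ∎

**Corollary 2.** *Let $F=-v$, and let $z$ be a waveform with bounded logarithm and essential supremum $z_{max}$. From the asynchronous state, an admissible current can produce a time shift of $z$ in any time*

$$
T>\log(z_{max}/\Omega),
$$

*with one spike per neuron. No admissible current produces a shift of $z$ in less time than $\log(z_{max}/\Omega)-1/\Omega$.*

*Proof.* Let $N(t)=\int_0^tz$. Move the time origin to a maximum of the periodic function $N(t)-\Omega t$, so that $N(t)\le\Omega t$.

At baseline, a neuron that will fire after a delay $t$ has voltage $V(t)=I_0-(I_0-1)e^t$. In the asynchronous state, these delays are uniformly distributed. The required map is therefore $\Phi(V(N(t)/\Omega))=V(t)+1$, for $0\le t\le1/\Omega$. It has $n=1$ and

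$$
\Phi'=\frac{\Omega}{z(t)}\,e^{t-N(t)/\Omega}\ge\frac\Omega{z_{max}},
$$

so Theorem 2(a) applies.

For the lower bound, the supremum of the density must grow from $\Omega/(I_0-1)$ to at least $z_{max}/I_0$. By (11), it grows by at most the factor $e^T$. ∎

For example, a square wave alternating between $0.1\,\Omega$ and $1.9\,\Omega$ can be produced in $0.65$ membrane time constants, whatever the baseline rate.

### **Coupled Populations of Neurons**

**Theorem 3.** *Let $w$, $\tau_s>0$ and $s(0)$ be arbitrary in (1).*

*(a) Every transfer between regular densities that is achieved by an admissible current is achieved in the coupled network, in the same time, by a bounded external input. In particular, the time (4) does not depend on the coupling.*

*(b) Suppose that $k<\infty$, that $I_0=I+w\Omega(I_0)>-\min F$, and that the initial phase density has logarithm in $\mathcal B^k$. Then a bounded external input of finite duration places the network exactly at the asynchronous equilibrium $\rho^u=1$, $s=\Omega(I_0)$.*

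*Proof.* (a) The desired total current determines a bounded flux $\nu$, and hence a bounded $s$. Set $c=\bar I-I-ws$. The resulting trajectory solves (1), and solutions with admissible total current are unique (Materials and Methods).

(b) Use Corollary 1 with $m=0$ to reach $\rho^u=1$. Then hold $\bar I=I_0$ until $D=s-\Omega$ is as small as desired.

Next, apply a constant total current $I_1$ for the time $1/\Omega(I_1)$. Every neuron returns to its starting voltage. During this cycle, the flux formula of [3] gives

$$
\nu=\Omega\,\frac{F(\tilde v)+I_1}{F(\tilde v)+I_0},
$$

where $\tilde v$ is the starting voltage of the neuron that is firing. Thus $D$ becomes $De^{-1/(\tau_s\Omega(I_1))}+f(I_1)$, where $f$ is continuous and has the sign of $I_1-I_0$. For small $D$, the intermediate value theorem gives an $I_1$ for which this vanishes.

Realize the whole current as in part (a). Afterwards the network is at equilibrium with $c=0$. ∎

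## **Discussion**

The flux operator of [3] identifies the density that produces a given waveform. We have determined which of these densities a common input can prepare, for every smooth model whose reset has finite order. The answer depends on the neuron only through that order. Weakening the input increases the time required but leaves the reachable set unchanged.

The result also shows how completely the transport approximation can fail at long times. Inputs with $m\ge1$ satisfy the condition $d\bar I/dt=O(\epsilon)$ used in [3]. For leaky and quadratic neurons, they can nevertheless replace one smooth positive waveform by any other in a time of order $1/\epsilon$. These inputs have small components at the firing frequency and its harmonics. We make no such claim for a fixed profile played slowly.

Several restrictions remain. Waveforms that touch zero, including the square wave and ramp used in [3], cannot be reached exactly from a regular density by an admissible current. For $k=0$ they become reachable after adding any positive floor and renormalizing. In a coupled network, the external input cancels synaptic fluctuations and need not be small. Holding a nonconstant waveform by our method requires that cancellation to continue. We have not described the reachable set when $k=\infty$, nor treated noise or heterogeneity. In particular, we leave open whether one input can exactly steer two populations with different bias currents.

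## **Materials and Methods**

### **Proof of Lemma 1**

Extend $F$ to a smooth compactly supported function on $\mathbb R$. Let $S(t;t',v)$ be the value at time $t$ of the reset-free solution that equals $v$ at time $t'$. It is a smooth diffeomorphism in $v$, and its derivative is the exponential of $\int_{t'}^tF'$ along the trajectory.

For $j=0,1$, put $A_j(t)=S(0;t,j)$. These functions are Lipschitz on $[0,T]$, with

$$
A_j'(t)=-(F(j)+\bar I(t))\,\partial_vS(0;t,j)\qquad\text{a.e.}
$$

By admissibility, they are decreasing and bi-Lipschitz. The spike times satisfy $A_1(t_1)=v$ and $A_1(t_{i+1})=A_0(t_i)$, so they are bi-Lipschitz in $v$.

On an interval of initial voltages with $n$ spikes,

$$
\Phi(v)=n+S\big(T;0,(A_0\circ A_1^{-1})^n(v)\big),
$$

and these finitely many pieces join continuously. The chain rule holds a.e. for bi-Lipschitz maps, and it gives (5). ∎

### **Proof of Lemma 2**

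By Lemma 1, $u$ is Lipschitz and the spike times $t_i(x)$ are bi-Lipschitz. Differentiating the threshold condition gives

$$
t_i'=-\frac{q_1^-}{1+Z(1)a(t_i)}\qquad\text{a.e.}
$$

Put $q_0=u$ and $B_0=Z(u)$. Suppose, for some $j\le k$, that $q_0,\dots,q_j$ are Lipschitz and that

$$
q_j=\partial_x^j(t+x)+\int_0^taB_j\,dt' .
$$

This holds for $j=0$. Split the integral at the spike times and differentiate in $x$. For a.e. $x$,

$$
q_{j+1}=\partial_x^{j+1}(t+x)+\int_0^taB_{j+1}\,dt'+\sum_{t_i<t}a(t_i)\,(B_j^--B_j^+)\,t_i' .
$$

The highest derivative of $Z$ in $B_j$ occurs in the term $Z^{(j)}q_1^j$. If $j<k$, the sum therefore vanishes. Then $q_{j+1}$ solves a linear equation whose coefficients are $a(t)$ times functions that are Lipschitz between the spike curves. As elements of $L^1(dt)$, these coefficients are Lipschitz in $x$. Gronwall's inequality shows that $q_{j+1}$ is Lipschitz, and the induction continues.

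At $j=k$ we have $B_k^+-B_k^-=\kappa q_1^k$, which gives (7). Thus $\phi^{(k+1)}$ is bounded, and $\phi\in\mathcal G^k$.

For $m\ge1$, use the phase as the independent variable between spikes:

$$
\frac{dt}{du}=\frac1{1+Z(u)a(t)},\qquad \frac{dq}{du}=\frac{a(t)B(u,q)}{1+Z(u)a(t)},\qquad 0\le u\le1 .
$$

The right sides are locally $C^{m-1,1}$ in $(t,q)$. The same is therefore true of their flow, and it is true of the jump in (7). Start at a spike before the input, where $t=i-x$ and $q=e_1$. A fixed finite number of compositions takes every neuron past the end of the input. Hence $\phi^{(k+1)}\in C^{m-1,1}=W^{m,\infty}$. ∎

### **Uniqueness in the Coupled Network**

Take two solutions of (1) on $[0,T]$ with the same regular initial density, the same $s(0)$ and the same $c$. Suppose that their total currents $\bar I_1,\bar I_2$ are admissible.

Follow a neuron under $\bar I_2$ until time $t'$, and then under $\bar I_1$ until time $t$. By Lemma 1, the flow maps over subintervals of $[0,T]$ are uniformly bi-Lipschitz. The endpoint is therefore Lipschitz in $t'$, with derivative at most $C|\bar I_1(t')-\bar I_2(t')|$ in absolute value a.e. The two flow maps at time $t$ thus differ by at most $C\int_0^t|\bar I_1-\bar I_2|$.

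The initial density is bounded and the flow maps are bi-Lipschitz. Hence a bound of the same form holds for the difference of the mean spike counts $\int_0^t\nu_i$. Integrating the synaptic filter by parts gives

$$
|s_1(t)-s_2(t)|\le C\int_0^t|\bar I_1-\bar I_2|=C|w|\int_0^t|s_1-s_2| .
$$

Gronwall's inequality gives $s_1=s_2$, and so the solutions coincide. ∎
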